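# The Flattest Bias-Free ReLU Networks Recover the Target Exactly at Depth Two and Can Memorize at Every Larger Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Li and Ma (2023) proved that the flattest two-layer ReLU interpolators without bias learn xor on $\{\pm1\}^d$ with test error $\tilde O(d/n)$. They asked what happens in deeper networks without bias. We show the following.

1. At depth two the test error is exactly zero once $n\ge(4+\epsilon)d$, however wide the network is, while $(2-\epsilon)d$ samples are not enough.
2. Exact recovery from $O(d)$ samples holds for every parity of fixed even order, and it is stable. An interpolator with relative excess sharpness $\gamma$ has test error $\gamma^2\,\tilde O(d/n)$. This remains true if only parameters away from the ReLU kinks are allowed.
3. At every depth $D\ge3$, some flattest networks without bias memorize the training set, and others mislabel almost every input.

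## 1 Introduction

A common explanation for the success of overparameterized networks is that training prefers flat minimizers and flat minimizers generalize (Hochreiter and Schmidhuber, 1997). Rescaling can make a good ReLU network arbitrarily sharp (Dinh et al., 2017), so the explanation is best tested on the *flattest* minimizers.

Wen, Li and Ma (2023) carried out this test on the xor problem, measuring sharpness by the trace of the Hessian. Their Theorem 3.1 says that, given $n=\Omega(d\log(d/\delta))$ samples, all flattest two-layer interpolators without bias have test error $\tilde O(d/n)$. Wu and Su (2023) proved a related bound. More recently, Vardhan, Taheri and Mazumdar (2026) treated Gaussian multi-index data with small noise, obtaining rates up to $n^{-1/2}$. All three arguments compare sharpness with a weight norm up to a multiplicative factor. They therefore cannot distinguish the flattest model from one that is twice as sharp.

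In other settings, exact minimizers do better. Flat minima recover the ground truth in low-rank matrix problems and in networks with quadratic activation (Ding et al., 2024). Weight decay can recover planted ReLU neurons (Wang et al., 2022). We know of no such theorem for the flattest ReLU networks of the above setting.

**Question 1.** *What is the true test error of the flattest two-layer networks without bias?*

On xor the answer is **zero**, with a number of samples that we determine within a factor of two. The closest result of Wen et al. is their Theorem 3.2. It needs a BatchNorm layer and a structured, non-i.i.d. training set.

Wen et al. also showed that a first-layer bias creates flattest models that memorize (see also Harwani, 2026). Their conclusion leaves the following question open.

**Question 2.** *Does flatness imply generalization in deep networks without bias?*

The answer is **no** at every depth $D\ge3$. Table 1 compares the results.

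| Setting (no bias) | Wen et al. (2023) | This paper |
|---|---|---|
| Depth 2, xor: error of the flattest models | $\tilde O(d/n)$ | $0$ (Theorem 3.1) |
| Depth 2, xor: sample size | order $d\log d$ suffices | $(4+\epsilon)d$ suffices, $(2-\epsilon)d$ does not |
| Depth 2, even parities, excess sharpness $\gamma\le1$ | $\tilde O(d/n)$ by their argument | $\gamma^2\,\tilde O(d/n)$ (Theorem 3.2) |
| Depth $\ge3$: do all flattest models generalize? | open | no (Theorems 4.1 and 4.2) |

*Table 1: Comparison with earlier guarantees.*

Depth thus separates two scenarios.

- **Scenario I.** At depth two, flatness determines the learned function on the whole cube.
- **Scenario II.** From depth three on, every Boolean function that fits the data is computed by some sufficiently wide flattest model.

## 2 Setup

**Architectures.** The depth-$D$ network without bias is
$$f_\theta(x)=W_D\,\mathrm{relu}(W_{D-1}\cdots\mathrm{relu}(W_1x)),$$
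with $m$ neurons in each hidden layer. For $D=2$ we write $f_\theta(x)=\sum_{j=1}^m a_j\,\mathrm{relu}(u_j^\top x)$.

**Data Distribution.** Unless stated otherwise, $d\ge 2$ and $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}^d$. The labels are $y_i=g(x_i)$ for a target $g$. The xor target is $x[1]x[2]$.

**Loss.** The training loss is $L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2$, and $\theta$ *interpolates* if $L(\theta)=0$. The test error is $\mathbb E(f_\theta(x)-g(x))^2$.

**Sharpness.** The sharpness of an interpolator is
$$S(\theta)=\frac2n\sum_{i=1}^n\|\nabla_\theta f_\theta(x_i)\|^2,\qquad \mathrm{relu}'(t):=\mathbf 1[t>0].$$
This is the expression with which Wen et al. compute. Call $\theta$ *regular* if no hidden preactivation vanishes on a training input. Near a regular interpolator $L$ is a polynomial, and $S(\theta)=\mathrm{Tr}\,\nabla^2L(\theta)$.

Let $\Theta^{\rm all}_m$ be the set of width-$m$ interpolators, and let $\Theta^{\rm reg}_m$ be the set of regular ones. A *flattest* model minimizes $S$ over $\Theta^{\rm all}_m$. We also treat $\Theta^{\rm reg}_m$, where no convention for $\mathrm{relu}'(0)$ is needed.

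A neuron can be *split* into two copies, with incoming and outgoing weights divided by $\sqrt2$. Splitting preserves the function, the sharpness and regularity. Every construction below therefore extends to larger widths.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $x[a:b]$ for a block of coordinates. The symbols $\mathbb P_n$ and $\mathbb E_n$ refer to the empirical distribution of the inputs. A neuron is *active* when its preactivation is positive.

## 3 Scenario I: At Depth Two, All Flattest Models Are Exactly Correct

### 3.1 Flattest models recover xor from $(4+\epsilon)d$ samples

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there are $C,c>0$ such that the following hold for $D=2$ and the xor target.*

*(a) If $n\ge(4+\epsilon)d$, then with probability at least $1-Ce^{-cn}$, for every $m\ge4$, flattest models exist and each of them satisfies*
$$f_\theta(x)=x[1]x[2]\quad\text{for all }x\in\{\pm1\}^d.$$

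*(b) If $n\le(2-\epsilon)d$, then with probability at least $1-e^{-cd}$, for every $m\ge5$, there are flattest models that misclassify at least $1/8$ of the cube and have arbitrarily large test error.*

The proof uses two lemmas. The first writes the lower bound from the proof of Theorem 4.1 of Wen et al. as an identity.

**Lemma 3.1.** *If $x_i\in\{\pm1\}^d$ and $y_i\in\{\pm1\}$, every two-layer interpolator satisfies*
$$S(\theta)=4\sqrt d+\frac2n\sum_{i,j}\mathbf 1[u_j^\top x_i>0]\,\big(u_j^\top x_i-\sqrt d\,y_ia_j\big)^2 .$$

*Proof.* We have $\|\nabla_\theta f_\theta(x_i)\|^2=\sum_j\mathbf 1[u_j^\top x_i>0]\,(da_j^2+(u_j^\top x_i)^2)$. Completing the squares leaves the term $2\sqrt d\,y_if_\theta(x_i)=2\sqrt d$. ∎

The second is a form of Wendel's theorem on the cube. Results of this type are due to Füredi (1986) and Tikhomirov (2023). Appendix A.1 proves the version we need.

**Lemma 3.2.** *Let $z_1,\dots,z_N$ be independent and uniform on $\{\pm1\}^r$. Let $\mathcal E$ be the event that some $u\ne0$ satisfies $u^\top z_i\le0$ for all $i$. For every $\epsilon\in(0,1)$ there are $C,c>0$ such that:*

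*(a) if $N\ge(2+\epsilon)r$, then $\Pr(\mathcal E)\le Ce^{-cN}$;*

*(b) if $N\le(2-\epsilon)r$, then $\Pr(\mathcal E)\ge1-e^{-cr}$.*

*Proof of Theorem 3.1.* On the cube,
$$x[1]x[2]=\tfrac12\sum_{\sigma\in\{\pm1\}^2}\sigma[1]\sigma[2]\,\mathrm{relu}(\sigma^\top x[1:2]).$$
Each of these four neurons takes a single nonzero value, and does so only on inputs whose label is the sign of its output weight. Rescale each neuron so that this value is $\sqrt d\,|a_j|$. By Lemma 3.1 the resulting model has $S=4\sqrt d$, which is the minimum.

(a) Let $\theta$ be flattest. By Lemma 3.1, whenever neuron $j$ is active on $x_i$ we have $\sqrt d\,y_ia_j=u_j^\top x_i>0$. So a neuron with $a_j\ge0$ is inactive on all negative examples, and a neuron with $a_j\le0$ is inactive on all positive examples.

By Hoeffding's inequality, with probability $1-2e^{-cn}$ each class contains at least $\frac{2+\epsilon/4}{4+\epsilon}n\ge(2+\epsilon/4)d$ examples. Conditioned on the labels, the examples of class $y$ have the form $(t,yt,z)$, where the vectors $(t,z)$ are independent and uniform on $\{\pm1\}^{d-1}$. On such an example,
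$$u^\top x=(u[1]+y\,u[2])\,t+u[3:d]^\top z.$$
Apply Lemma 3.2(a) to both classes. With probability $1-Ce^{-cn}$, any $u$ that is inactive on a whole class has $u[3:d]=0$, and both signs of $t$ occur in each class. On this event $f_\theta$ depends only on $x[1:2]$, and all four values of $x[1:2]$ occur in the training set. Interpolation now gives the claim.

(b) By Lemma 3.2(b), with the stated probability some $u\neq0$ is inactive on the whole training set. Adding $a\,\mathrm{relu}(u^\top x)$ to the four-neuron model changes neither $L$ nor $S$. This neuron is active on at least $1/4$ of the cube (Fact 1 in Appendix A.4). Choose the sign of $a$ opposite to the majority label on that set, and let $|a|\to\infty$. ∎

### 3.2 Recovery is stable and extends to all even parities

The proof above needs equality in Lemma 3.1, and its minimizers sit on ReLU kinks. The next theorem depends on neither feature.

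Fix an even $k\ge2$ and let $\chi(x)=x[1]\cdots x[k]$. Define
$$\mathcal Q=\{\pm1\}^k\times\{0\}^{d-k},\qquad \lambda_\sigma=(-1)^{k/2+1}\chi(\sigma),\qquad g_b(x)=\sum_{\sigma\in\mathcal Q}b_\sigma\lambda_\sigma\,\mathrm{relu}(\sigma^\top x).$$
Our targets form the cone $\mathcal G_k=\{g_b:b\ge0\}$ of functions on the cube. It contains $\chi$. In fact it contains a neighborhood of $\chi$ within the space of all functions of $x[1:k]$ that the architecture can express (Lemma A.1).

**Theorem 3.2.** *For every even $k\ge2$ there is $K=K(k)$ with the following property. Let $D=2$, $d\ge k$, $\delta\in(0,1)$ and $n\ge K(d+\log(1/\delta))$. With probability at least $1-\delta$, the following holds for all targets $g\in\mathcal G_k$.*

*Let $\Theta$ be either $\Theta^{\rm all}_m$ with $m\ge2^k$, or $\Theta^{\rm reg}_m$ with $m\ge n+2^k$. Then $\Theta$ is nonempty. Every $\theta\in\Theta$, with*
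$$\gamma:=\frac{S(\theta)-\inf_\Theta S}{\sqrt d},$$
*satisfies*
$$\mathbb E\big(f_\theta(x)-g(x)\big)^2\le K\gamma^2\min\Big\{1,\ \frac{d\,(\log^5n+\log(1/\delta))}{n}\Big\},\tag{1}$$
$$\max_{x\in\{\pm1\}^d}|f_\theta(x)-g(x)|\le K\sqrt d\,\gamma,\qquad \sum_j|a_j|\,\|u_j[k+1:d]\|\le K\gamma.\tag{2}$$
*The infimum over $\Theta^{\rm all}_m$ is attained. In particular, flattest models exist and all of them equal $g$ on the whole cube.*

For $g=\chi$ the infimum lies between $4\sqrt d$ and $K\sqrt d$, by Lemmas 3.1 and A.4. So $\gamma$ is the relative excess sharpness, up to constants. The rate $\tilde O(d/n)$ of Wen et al. is the case $\gamma=O(1)$ of (1), and the bound decreases quadratically to zero as the model becomes flatter. The proof also shows that for $g\ne0$ the infimum over $\Theta^{\rm reg}_m$ is not attained. In that class, (2) says that every minimizing sequence converges uniformly to the target at a fixed sample size.

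**Proof sketch.** After rescaling, sharpness is a sum of costs of single neurons. In the population, the neurons with the best ratio of correlation with $\chi$ to cost point along $\mathcal Q$. Each $\sigma\in\mathcal Q$ vanishes on a constant fraction of the cube, and there $\chi$ has the sign opposite to $\lambda_\sigma$. Moving away from $\sigma$ turns the neuron on at some of these inputs, so correlation is lost at *first* order. Sampling errors are also of first order in the displacement, but their coefficient is small once $n\ge Kd$. Hence moving never pays. The full proof is in Appendix A.2.

Some restriction on the target is necessary. The constant $1=\mathrm{relu}(x[1])+\mathrm{relu}(-x[1])$ satisfies the general condition under which Wen et al. prove their bound, but it is not recovered from $O(d)$ samples.

**Proposition 3.1.** *Let $g\equiv1$, $n<\binom d2$ and $m\ge2(n+1)$. For every training set, some flattest two-layer model differs from $g$ on the cube.*

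*Proof.* Take $n+1$ distinct monomials $x[p]x[q]$ with $p<q$. Some combination $\sum c_{pq}x[p]x[q]$ with $\sum|c_{pq}|=1$ vanishes on the training set. Then
$$\sum|c_{pq}|\cdot\big|x[p]+\mathrm{sign}(c_{pq})x[q]\big|=1+\sum c_{pq}x[p]x[q]$$
interpolates and is not constant. It uses at most $2(n+1)$ neurons, each with a positive output weight and a single nonzero value. After rescaling, Lemma 3.1 gives $S=4\sqrt d$. ∎

## 4 Scenario II: From Depth Three On, Flattest Models Can Memorize

### 4.1 Every consistent Boolean function is computed by a flattest model

**Theorem 4.1.** *Let $D\ge3$, and take any training set with $x_i\in\{\pm1\}^d$ and $y_i\in\{\pm1\}$. Let $1\le \ell\le d$, and let $F:\{\pm1\}^\ell\to\{-1,0,1\}$ satisfy $F(x_i[1:\ell])=y_i$ for all $i$. If $m\ge\max\{2\ell,|\mathrm{supp}\,F|\}$, there is a regular interpolator that computes $F(x[1:\ell])$ on the cube and has sharpness $2Dd^{1/D}$. No depth-$D$ interpolator of any width has smaller sharpness.*

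**Corollary 4.1.** *For the xor target, every $D\ge3$ and every training set, there are regular flattest models of each of the following kinds:*

1. *width $4$, correct on the whole cube;*
2. *width $\max\{2d,n\}$, equal to $0$ at every unseen point of the cube;*
3. *width $2^\ell$, for any $2\le\ell\le d$, equal to $-x[1]x[2]$ on at least a $1-n/2^\ell$ fraction of the cube.*

*Proof.* For the first, take $\ell=2$. For the second, take $\ell=d$ and $F=0$ off the training set. For the third, let $F$ be xor on the length-$\ell$ prefixes that occur in the training set, and its negative on all other prefixes. ∎

**Proof sketch for Theorem 4.1.** Wen et al. isolate a training point with a large weight and a large bias. Without a bias, we use the first-layer neurons that are *inactive* at that point. Their outgoing weights do not enter the gradient there, so they can be made very negative at no cost in sharpness. A second-layer neuron wired in this way is switched off at the other points. The full proof is in Appendix A.3.

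### 4.2 Memorization does not depend on the cube

For $x,y\ne0$ and $q>0$, let
$$\Psi_{x,y}(q)=\frac{y^2\|x\|^2}{q}+(D-1)\big(|y|^{2(D-2)}q\big)^{1/(D-1)},$$
and set $\Psi_{x,y}(0)=\infty$.

**Theorem 4.2.** *Let $D\ge3$, $d\ge2$ and $m\ge3n$. Suppose the inputs $x_i\in\mathbb R^d\setminus\{0\}$ lie on distinct rays from the origin and the labels are nonzero reals. Then*
$$\inf_{\Theta^{\rm all}_m}S=\inf_{\Theta^{\rm reg}_m}S=\inf_W\ \frac2n\sum_{i=1}^n\Psi_{x_i,y_i}\big(\|\mathrm{relu}(Wx_i)\|^2\big),\tag{3}$$
*where $W$ ranges over all matrices with $d$ columns. Moreover, let $\mu$ be a probability measure that gives zero mass to every hyperplane through the origin. For every $\kappa>0$, some regular interpolator has sharpness within $\kappa$ of (3) and satisfies $\mu(f_\theta\ne0)\le\kappa$.*

For example, the theorem applies to Gaussian inputs at every sample size.

## 5 Discussion and Conclusion

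At depth two, flatness gives more on xor than its comparison with a weight norm suggests: it identifies the target from a linear number of samples. One additional layer removes this guarantee, even though the network still has no bias.

**Limitations and future work.** The recovery threshold for xor lies between $2d$ and $4d$, and we have not located it. The dependence of $K$ on $k$ is not explicit. Our improvement concerns noiseless targets in $\mathcal G_k$, and by Proposition 3.1 it cannot extend to every distribution allowed by the general bound of Wen et al. Finally, our results describe minimizers of sharpness. They do not say which minimizers an algorithm such as SAM reaches.

## A Omitted Proofs

The cited results, Facts 1–5, are stated in Appendix A.4.

### A.1 Formal results for xor

*Proof of Lemma 3.2.* (a) Let $c'=\frac12\big(\frac12-\frac1{2+\epsilon}\big)$. Choose $\beta\in(0,c')$ whose binary entropy, in nats, is at most $c'^2$. Then choose an integer $Q$ with $3Q^{-\beta/2}\le1/2$. For each $B\subseteq[N]$ with $|B|\le r-1$, fix a unit vector $u_B$ that is orthogonal to $(z_i)_{i\in B}$ and depends only on these points. Consider three events.

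- $\mathcal E_1$: some $u\ne0$ with at most $Q$ nonzero coordinates has $u^\top z_i\le0$ for all $i$. Such vectors define at most $r^Q2^{2^Q}$ subsets $\{u^\top z\le0\}$ of the cube. Each subset has measure at most $3/4$ by Fact 1. Hence $\Pr(\mathcal E_1)\le N^Q2^{2^Q}(3/4)^N$.

- $\mathcal E_2$: some $u_B$ has more than $Q$ nonzero coordinates and is orthogonal to more than $\beta N$ points with indices outside $B$. Condition on the points in $B$, apply Fact 1, and sum over the at most $3^N$ pairs of disjoint index sets. This gives $\Pr(\mathcal E_2)\le3^NQ^{-\beta N/2}\le2^{-N}$.

- $\mathcal E_3$: some $M=N-\lfloor\beta N\rfloor$ of the points lie in an open half-space through the origin. We have $(M-1)/2-(r-1)\ge c'N$. By Fact 2 and Hoeffding's inequality, a fixed index set has this property with probability at most $e^{-2c'^2N}$. There are at most $e^{c'^2N}$ such sets, so $\Pr(\mathcal E_3)\le e^{-c'^2N}$.

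It remains to show that $\mathcal E\subseteq\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$. On $\mathcal E$, the cone $\{u:u^\top z_i\le0\ \forall i\}$ contains $u=\pm u_B$ for some $B$ indexing linearly independent points. Indeed, if the points do not span $\mathbb R^r$, let $B$ index a basis of their span. Otherwise the cone is pointed and has an extreme ray, which is determined by $r-1$ independent tight constraints.

Outside $\mathcal E_1\cup\mathcal E_2$, at most $\lfloor\beta N\rfloor$ indices $i\notin B$ have $u^\top z_i=0$. Choose $e$ with $e^\top z_i=-1$ for all $i\in B$. For small $t>0$, we have $(u+te)^\top z_i<0$ for all but those exceptional indices. Thus $\mathcal E_3$ holds.

(b) Let $\xi_i$ be independent standard Gaussian vectors. For each integer $j\ge1$, Fact 2 shows that the points $z_i+\xi_i/j$ lie in an open half-space through the origin with probability
$$\Pr\big(\mathrm{Bin}(N-1,\tfrac12)\le r-1\big)\ge1-e^{-\epsilon^2r/4}.$$
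With at least the same probability, this happens for infinitely many $j$. A limit point of the unit normals then witnesses $\mathcal E$. ∎

### A.2 Formal results for even parities

Throughout this section, $K$ denotes a constant that depends only on $k$ and may change from line to line. We use two small parameters, $\rho\le1/4$ and $\eta\le1/100$. We will choose $\rho$ in terms of $k$, and then $\eta$ in terms of $k$ and $\rho$. Until that choice is made, $K$ depends on neither.

#### A.2.1 Correlation of a neuron with the parity

Let $\Phi(u)=\mathbb E[\chi(x)\,\mathrm{relu}(u^\top x)]$. Morwani et al. (2024) use this kind of correlation, together with neurons indexed by sign vectors, to describe maximum-margin networks with polynomial activation. Here it serves as a certificate for sharpness.

**Lemma A.1.** *Let $A=\frac1\pi\int_0^\infty t^{-2}\sin^kt\,dt>0$. Then $\Phi(\sigma)=\lambda_\sigma A$ for $\sigma\in\mathcal Q$, and*
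$$|\Phi(u)|\le A\prod_{l\le k}|u[l]|^{1/k}\quad\text{for all }u\in\mathbb R^d.\tag{4}$$
*Moreover, $\chi=g_b$ for $b\equiv(2^kA)^{-1}$. The cone $\mathcal G_k$ contains a neighborhood of $\chi$ among the expressible functions of $x[1:k]$.*

*Proof.* We have $\mathrm{relu}(z)=(z+|z|)/2$ and $|z|=\frac2\pi\int_0^\infty t^{-2}(1-\cos tz)\,dt$. The parity $\chi$ is orthogonal to affine functions. By independence of the coordinates,
$$\Phi(u)=\frac{(-1)^{k/2+1}}\pi\int_0^\infty\prod_{l\le k}\sin(tu[l])\prod_{l>k}\cos(tu[l])\,\frac{dt}{t^2}.$$
This gives the value of $\Phi(\sigma)$. For (4), bound the cosines by $1$ in absolute value and apply Hölder's inequality, using $\int_0^\infty t^{-2}\sin^k(tw)\,dt=\pi A|w|$.

Exchanging the roles of $\sigma$ and $x$ in the formula for $\Phi(\sigma)$ gives $2^{-k}\sum_\sigma\lambda_\sigma\mathrm{relu}(\sigma^\top x)=A\chi(x)$.

For the last claim, note that every expressible function is an even function plus a linear one. The functions $\mathrm{relu}(\sigma^\top x)$ span all $\sigma^\top x$ and all $|\sigma^\top x|$. The Fourier coefficient of $|x[1]+\dots+x[k]|$ at level $0$ is positive. At an even level $j\ge2$ it equals $\pm\frac2\pi\int_0^\infty t^{-2}\sin^jt\,\cos^{k-j}t\,dt\ne0$. Hence the translates $|\sigma^\top x|$ span all even functions of $x[1:k]$. The linear map $b\mapsto g_b$ is therefore onto the expressible functions, and so it is open. ∎

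#### A.2.2 Sharpness as a sum of neuron costs

Define
$$p_n(u)=\mathbb P_n(u^\top x>0),\qquad q_n(u)=\mathbb E_n\,\mathrm{relu}(u^\top x)^2,\qquad c_n(u)=\sqrt{p_n(u)q_n(u)}.$$
By the AM–GM inequality,
$$S(\theta)=2\sum_j\big(d\,a_j^2\,p_n(u_j)+q_n(u_j)\big)\ge4\sqrt d\sum_j|a_j|\,c_n(u_j).\tag{5}$$
Each neuron with $a_j\ne0$ can be rescaled, without changing its function, so that its term attains equality.

From now on we work on the event of Lemma A.7, which gives the estimates (C1)–(C4). In particular, (C4) implies $\mathbb E_n(u^\top x)^2\le2\|u\|^2$.

Let $\tilde{\mathbb E}$ be the empirical average, reweighted so that each of the $2^k$ values of $x[1:k]$ has total weight $2^{-k}$. Then $\tilde{\mathbb E}$ and $\mathbb E$ agree on functions of $x[1:k]$. By (C1), the density of $\tilde{\mathbb E}$ with respect to $\mathbb E_n$ is within $2\eta$ of $1$. Together with (C3), this gives
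$$\big|(\mathbb E'-\mathbb E)[\varphi(x[1:k])\,\mathrm{relu}(u^\top x)]\big|\le K\eta\|\varphi\|_\infty\|u\|\tag{6}$$
for $\mathbb E'\in\{\mathbb E_n,\tilde{\mathbb E}\}$ and all $\varphi,u$. Subtracting the estimates for $u$ and $-u$ shows that (6) also holds with $u^\top x$ in place of $\mathrm{relu}(u^\top x)$. Put $\tilde\Phi(u)=\tilde{\mathbb E}[\chi(x)\,\mathrm{relu}(u^\top x)]$.

We treat the two parameter classes together, using the following notation.

| Class | Allowed weights $U$ | $p_*$ |
|---|---|---|
| $\Theta^{\rm all}_m$ | $\mathbb R^d\setminus\{0\}$ | $\frac12\big(1-2^{-k}\binom k{k/2}\big)$ |
| $\Theta^{\rm reg}_m$ | $\{u:u^\top x_i\ne0\text{ for all }i\}$ | $\frac12$ |

In both cases $U$ is dense and closed under positive scaling, and $p_*\ge1/4$. For $\sigma\in\mathcal Q$ let
$$\bar p_\sigma=\liminf_{u\to\sigma,\ u\in U}p_n(u),\qquad\bar c_\sigma=\sqrt{\bar p_\sigma\, q_n(\sigma)},\qquad c_*=\sqrt{kp_*/2},$$
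where $u=\sigma$ is allowed if $\sigma\in U$. In the first class $\bar p_\sigma=p_n(\sigma)$, because $p_n$ is lower semicontinuous.

For all $u\in U$ and $\sigma\in\mathcal Q$,
$$p_n(u)\ge\tfrac14-\eta,\qquad p_n(u)\ge p_*-\eta\ \text{ if }\Phi(u)\ne0,\qquad|\bar p_\sigma-p_*|\le\eta.\tag{7}$$
In the first class this follows from (C2) and Fact 1, since by (4) $\Phi(u)\neq0$ forces $k$ nonzero coordinates, and since $\mathbb P(\sigma^\top x>0)=p_*$. In the second class $p_n(u)+p_n(-u)=1$, and both terms are at most $\frac12+\eta$ by (C2). By (7) and (C4),
$$|\bar c_\sigma-c_*|\le K\eta.\tag{8}$$

#### A.2.3 Near and far neurons

Consider a neuron $(a,u)$ with $a\ne0$ and $u\in U$. Call it *near* if, for some $\sigma\in\mathcal Q$,
$$u=t(\sigma+e),\quad t>0,\quad e\perp\sigma,\quad\|e\|\le\rho,\quad\mathrm{sign}(a)=\lambda_\sigma.$$
Otherwise call it *far*.

**Lemma A.2.** *There is $c_0=c_0(k)>0$ such that the following holds when $\rho$ and $\eta$ are small enough in terms of $k$. If $\sigma\in\mathcal Q$, $e\perp\sigma$, $\|e\|\le\rho$ and $\sigma+e\in U$, then*
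$$\lambda_\sigma\tilde\Phi(\sigma+e)\le A-c_0\|e\|,\qquad c_n(\sigma+e)\ge\bar c_\sigma-K(\rho+\eta)\|e\|.$$

*Proof.* Since $\sigma^\top x$ is an even integer,
$$\mathrm{relu}((\sigma+e)^\top x)=\mathrm{relu}(\sigma^\top x)+\mathbf 1[\sigma^\top x>0]\,e^\top x+\mathbf 1[\sigma^\top x=0]\,\mathrm{relu}(e^\top x)+R(x),\tag{9}$$
where $0\le R(x)\le\mathrm{relu}(|e^\top x|-2)\le(e^\top x)^2$. Multiply (9) by $\lambda_\sigma\chi(x)$ and apply $\tilde{\mathbb E}$.

The first term gives $A$, and the last gives at most $K\|e\|^2$.

By symmetry, the vector $\mathbb E[\chi(x)\mathbf 1[\sigma^\top x>0]\,x]$ is a multiple of $\sigma$, so it is orthogonal to $e$. By (6), the second term gives at most $K\eta\|e\|$.

If $\sigma^\top x=0$, then $x$ and $\sigma$ disagree on exactly $k/2$ of the first $k$ coordinates, so $\lambda_\sigma\chi(x)=-1$. By (6) and the symmetry $x\mapsto-x$, the third term gives at most $-\frac12T(e)+K\eta\|e\|$, where
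$$T(e)=\mathbb E\big[\mathbf 1[\sigma^\top x=0]\,|e^\top x|\big].$$
Write $e=(e',e'')$ and $x=(s,z)$, splitting after coordinate $k$. The variable $Z=e''^\top z$ is symmetric, and $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\|e''\|/\sqrt3$ when $e''\neq0$. Hence
$$\mathbb E_z|e^\top x|\ge\max\big\{|e'^\top s|,\ \|e''\|/\sqrt3\big\}.$$
The sign vectors $s\perp\sigma[1:k]$ span the orthogonal complement of $\sigma[1:k]$. To see this, take $\sigma[1:k]$ to be all ones and subtract two balanced vectors that differ by a swap. So $e'\mapsto\mathbb E[\mathbf 1[\sigma^\top x=0]\,|e'^\top s|]$ is a norm on that complement. It follows that $T(e)\ge4c_0\|e\|$ for some $c_0(k)>0$.

Adding the four terms gives $\lambda_\sigma\tilde\Phi(\sigma+e)\le A-(2c_0-K(\rho+\eta))\|e\|$. This proves the first claim.

For all small $\tau>0$ we have $\sigma+\tau e\in U$ and
$$p_n(\sigma+\tau e)=\mathbb P_n(\sigma^\top x>0)+\mathbb P_n(\sigma^\top x=0,\ e^\top x>0).$$
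The right side does not depend on $\tau$, so it is at least $\bar p_\sigma$. Every point it counts also activates $\sigma+e$, unless $|e^\top x|\ge2$. By Markov's inequality, $p_n(\sigma+e)\ge\bar p_\sigma-\|e\|^2/2$.

Convexity of $\mathrm{relu}^2$ gives
$$q_n(\sigma+e)\ge q_n(\sigma)+2\,\mathbb E_n[\mathrm{relu}(\sigma^\top x)\,e^\top x]\ge q_n(\sigma)-K\eta\|e\|.$$
The last step uses (6) and $\mathbb E[\mathrm{relu}(\sigma^\top x)\,e^\top x]=\sigma^\top e/2=0$. Both $\bar p_\sigma$ and $q_n(\sigma)$ lie in $[1/5,k]$. Multiplying the two lower bounds and taking a square root proves the second claim. ∎

**Lemma A.3.** *There is $c_1=c_1(k,\rho)>0$ such that, when $\eta$ is small enough in terms of $k$ and $\rho$, every far neuron satisfies*
$$\frac{c_*}{A}\,\mathrm{sign}(a)\,\tilde\Phi(u)\le c_n(u)-c_1\|u\|.$$

*Proof.* By homogeneity, assume $\|u\|=1$. We first show that for some $\beta=\beta(k,\rho)\in(0,1)$,
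$$\mathrm{sign}(a)\,\Phi(u)\le(1-\beta)A/\sqrt k.\tag{10}$$
On the unit ball of $\mathbb R^k$, the function $\prod_l|w[l]|^{1/k}$ has maximum $1/\sqrt k$, attained only at the normalized sign vectors. Suppose (10) fails. By (4) and compactness of that ball, $u[1:k]$ is within $o(1)$ of a normalized sign vector as $\beta\to0$. Since $\|u\|=1$, it follows that $\|u-\sigma/\sqrt k\|=o(1)$ for some $\sigma\in\mathcal Q$, uniformly in $d$. The function $\Phi$ is $1$-Lipschitz, so $\mathrm{sign}(a)=\mathrm{sign}\,\Phi(u)=\lambda_\sigma$. For small $\beta$ the neuron is therefore near. This proves (10).

If $\Phi(u)=0$, the left side of the claimed inequality is at most $K\eta$ by (6), and $c_n(u)\ge1/3$ by (7) and (C4). If $\Phi(u)\ne0$, the left side is at most $(1-\beta)c_*/\sqrt k+K\eta$, and $c_n(u)\ge c_*/\sqrt k-K\eta$. Take $c_1=\min\{1/6,\ \beta c_*/(2\sqrt k)\}$. ∎

#### A.2.4 Proof of Theorem 3.2

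For $b\ge0$, Lemma A.1 gives $\mathbb E[\chi g_b]=A\|b\|_1$. Hence the polytope $\{b\ge0:g_b=g\}$ is compact, and we may define
$$V=\min\Big\{\sum_\sigma b_\sigma\bar c_\sigma:\ b\ge0,\ g_b=g\Big\}.$$

**Lemma A.4.** *For the widths in Theorem 3.2, $\Theta$ is nonempty and $\inf_\Theta S\le4\sqrt d\,V$. In $\Theta^{\rm all}_m$ the value $4\sqrt d\,V$ is attained.*

*Proof.* Let $b$ attain $V$. In the first class, rescale the neurons of $g_b$ to obtain equality in (5), and set unused neurons to zero.

In the regular class, replace each $\sigma$ by a sequence $u_\sigma\to\sigma$ in $U$ along which $p_n(u_\sigma)\to\bar p_\sigma$. The vector of training residuals tends to zero. It lies in the span of $\{(\mathrm{relu}(u^\top x_i))_{i\le n}:u\in U\}$, because this span is closed and $U$ is dense. Fix a basis of the span consisting of at most $n$ such vectors. The corresponding neurons cancel the residuals with output weights that tend to zero.

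We obtain regular interpolators with $\sum_j|a_j|c_n(u_j)\to V$. Rescale the neurons with $a_j\neq0$, and give the remaining neurons arbitrarily short weights in $U$. By (5), the sharpness tends to $4\sqrt d\,V$. ∎

Now fix $\theta\in\Theta$. We ignore neurons with $a_j=0$ or $u_j=0$, since they contribute neither to $f_\theta$ nor to the right side of (5). For each near neuron, fix a representation $u_j=t_j(\sigma_j+e_j)$ and put $\alpha_j=|a_j|t_j$. Define
$$\tilde b_\sigma=\sum_{j\text{ near},\ \sigma_j=\sigma}\alpha_j,\qquad\Delta_1=\sum_{\rm near}\alpha_j\|e_j\|,\qquad\Delta_2=\sum_{\rm far}|a_j|\|u_j\|,\qquad\Delta=\Delta_1+\Delta_2.$$

**Step 1: rounding to an exact representation.** By definition,
$$f_\theta(x)-g_{\tilde b}(x)=\sum_{\rm near}\lambda_{\sigma_j}\alpha_j\big[\mathrm{relu}((\sigma_j+e_j)^\top x)-\mathrm{relu}(\sigma_j^\top x)\big]+\sum_{\rm far}a_j\,\mathrm{relu}(u_j^\top x).\tag{11}$$
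This function has norm at most $\Delta$ in $L^2(\mathbb P)$, at most $\sqrt2\,\Delta$ in $L^2(\mathbb P_n)$, and at most $\sqrt d\,\Delta$ in the supremum norm on the cube.

On the training set it equals $g-g_{\tilde b}$, which depends only on $x[1:k]$. By (C1),
$$\|g-g_{\tilde b}\|_\infty\le K\Delta.\tag{12}$$
Apply Fact 3 to the $2^k\times2^k$ matrix of the map $b\mapsto g_b$. It gives $b\ge0$ with
$$g_b=g,\qquad\|b-\tilde b\|_1\le K\Delta.\tag{13}$$

**Step 2: excess sharpness controls $\Delta$.** Since $\theta$ interpolates,
$$A\|b\|_1=\mathbb E[\chi g]=\tilde{\mathbb E}[\chi f_\theta]=\sum_ja_j\tilde\Phi(u_j).$$
Multiply by $c_*/A$ and apply Lemmas A.2 and A.3. With $c_2=c_*c_0/A$, this gives
$$\sum_{\rm far}|a_j|c_n(u_j)\ge c_*\sum_\sigma(b_\sigma-\tilde b_\sigma)+c_2\Delta_1+c_1\Delta_2.$$
The second claim of Lemma A.2 gives
$$\sum_{\rm near}|a_j|c_n(u_j)\ge\sum_\sigma\tilde b_\sigma\bar c_\sigma-K(\rho+\eta)\Delta_1.$$
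By (8) and (13),
$$\sum_\sigma\tilde b_\sigma\bar c_\sigma+c_*\sum_\sigma(b_\sigma-\tilde b_\sigma)=\sum_\sigma b_\sigma\bar c_\sigma+\sum_\sigma(b_\sigma-\tilde b_\sigma)(c_*-\bar c_\sigma)\ge V-K\eta\Delta.$$
Combining these three inequalities,
$$\sum_j|a_j|c_n(u_j)\ge V+(c_2-K\rho-K\eta)\Delta_1+(c_1-K\eta)\Delta_2.$$
Choose $\rho$ small enough for Lemma A.2 and for $K\rho\le c_2/4$. This fixes $c_1$. Then choose $\eta$ small enough for both lemmas and for $K\eta\le\min\{c_1,c_2\}/4$. Make these choices for both classes at once. All constants now depend only on $k$. By (5), for some $c=c(k)>0$,
$$S(\theta)\ge4\sqrt d\,(V+c\Delta).$$
Together with Lemma A.4, this shows that $\inf_\Theta S=4\sqrt d\,V$, that the infimum is attained in $\Theta^{\rm all}_m$, and that
$$\Delta\le K\gamma.\tag{14}$$

By (11), (12) and (14), we have $\|f_\theta-g\|_{L^2(\mathbb P)}\le K\gamma$ and $\|f_\theta-g\|_\infty\le K\sqrt d\,\gamma$. Also $\sum_j|a_j|\|u_j[k+1:d]\|\le\Delta$. This proves (2) and the first bound in (1).

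If $g\neq0$ and $\Delta=0$, then some $u_j$ is a multiple of a vector in $\mathcal Q$. By (C1) it vanishes on a training input. So in this case the regular infimum is not attained.

**Step 3: the factor $d/n$.** Let $J=\lceil\log_2\sqrt d\,\rceil$. Let $\mathcal H$ be the absolutely convex hull of the following classes of functions on the cube:

- the functions of $x[1:k]$ bounded by $1$;
- the functions $\mathrm{relu}(u^\top x)$ with $\|u\|\le1$;
- for each $\sigma\in\mathcal Q$ and $r\in\{1,\frac12,\dots,2^{-J}\}$, the functions $r^{-1}[\mathrm{relu}((\sigma+ru)^\top x)-\mathrm{relu}(\sigma^\top x)]$ with $\|u\|\le1$.

The class $\mathcal H$ does not depend on the sample, and its members are bounded by $\sqrt d$. On any $n$ points of the cube, the first class has Rademacher complexity at most $2^{k/2}/\sqrt n$. Each of the others has complexity at most $2\sqrt{d/n}$, by Fact 4. Summing over the classes gives $\mathcal R_n(\mathcal H)\le K\log(2d)\sqrt{d/n}$.

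Each bracket in (11) belongs to $2\|e_j\|\mathcal H$. If $\|e_j\|>2^{-J}$, use the scale $r$ with $r/2<\|e_j\|\le r$. If $\|e_j\|\le2^{-J}$, use $r=2^{-J}$. This works because on the ball $\|e\|\le2^{-J}\le d^{-1/2}$ the remainder in (9) vanishes, so the bracket is positively homogeneous in $e$ there.

By (11), (12) and (14), $f_\theta-g\in K\gamma\,\mathcal H$. This function vanishes on the training set. Apply Fact 5 with failure probability $\delta/2$, and use $n\ge2d$. We obtain
$$\mathbb E(f_\theta-g)^2\le K\gamma^2\,\frac{d\,(\log^5n+\log(1/\delta))}n.$$
This completes the proof of Theorem 3.2. ∎

### A.3 Formal results for deep networks

Let $h_0=x$ and $h_l=\mathrm{relu}(W_lh_{l-1})$ for $1\le l<D$. Let $v_D=1$ and $v_l=\mathbf 1[h_l>0]\odot W_{l+1}^\top v_{l+1}$, where $\odot$ is the entrywise product. Then
$$\|\nabla_\theta f_\theta(x)\|^2=\sum_{l=1}^D\|v_l\|^2\|h_{l-1}\|^2,\qquad f_\theta(x)=v_l^\top h_l\quad(1\le l<D).$$
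The next lemma is the argument from Theorem 4.1 of Wen et al., with the first layer kept separate.

**Lemma A.5.** *If $f_\theta(x)=y\ne0$, then*
$$\|\nabla_\theta f_\theta(x)\|^2\ge\Psi_{x,y}(\|h_1\|^2).$$
*Write $\|h_D\|:=|y|$. Equality holds if $v_l$ is parallel to $h_l$ for every $1\le l<D$ and the ratios $\|h_l\|/\|h_{l-1}\|$, $2\le l\le D$, are all equal.*

*Proof.* By the Cauchy–Schwarz inequality, the $l$-th summand is at least $y^2\|h_{l-1}\|^2/\|h_l\|^2$. For $l=1$ this is the first term of $\Psi$. The other $D-1$ lower bounds have product $|y|^{2(D-2)}\|h_1\|^2$. Apply the AM–GM inequality to them. ∎

Given $W_1$, say that $x$ *inhibits* $z$ if some first-layer neuron is active at $x$ and inactive at $z$.

**Lemma A.6.** *Let $D\ge3$. Take points $z_1,\dots,z_N$, nonzero reals $t_1,\dots,t_N$, and a matrix $W_1$. Suppose that each $W_1z_i$ has a positive entry and no zero entry, and that $z_j$ inhibits $z_i$ whenever $j\ne i$. Then there are networks $\theta_M$, with first layer $W_1$ and $N$ neurons in each later hidden layer, such that:*

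1. *for all large $M$, at every $x$ with $W_1x=W_1z_i$ the output is $t_i$, no preactivation vanishes, and equality holds in Lemma A.5;*
2. *if $x$ inhibits every $z_i$, then $f_{\theta_M}(x)=0$ for all $M$ above a threshold depending on $x$.*

*Proof.* Put $w_i=\mathrm{relu}(W_1z_i)$ and $r_i=(|t_i|/\|w_i\|)^{1/(D-1)}$. Let row $i$ of $W_2$ be
$$r_i\,\frac{w_i}{\|w_i\|}-M\,\mathbf 1[W_1z_i<0].$$
For $3\le l<D$, let $W_l$ have diagonal entries $r_i$ and off-diagonal entries $-1$. Let $W_D=(\mathrm{sign}(t_i)\,r_i)_{i\le N}$.

If $x$ inhibits $z_i$, the preactivation of second-layer neuron $i$ at $x$ tends to $-\infty$ as $M\to\infty$. This proves the second claim.

At $z_i$, the same preactivation equals $r_i\|w_i\|$ for every $M$, and all the others are negative for large $M$. So for $2\le l<D$, the vector $h_l(z_i)$ has a single nonzero entry $r_i^{l-1}\|w_i\|$, in position $i$, and the other preactivations in that layer are negative. The output is $\mathrm{sign}(t_i)r_i^{D-1}\|w_i\|=t_i$.

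For $2\le l<D$, the vector $v_l$ is also supported on position $i$. The mask in $v_1$ removes exactly the entries containing $M$, so $v_1$ is parallel to $w_i$. All the ratios in Lemma A.5 equal $r_i$, so equality holds. ∎

*Proof of Theorem 4.1.* For $\|x\|^2=d$ and $|y|=1$, the AM–GM inequality gives
$$\Psi_{x,y}(q)=d/q+(D-1)q^{1/(D-1)}\ge Dd^{1/D},$$
with equality at $q_*=d^{(D-1)/D}$. By Lemma A.5, every interpolator has $S\ge2Dd^{1/D}$.

Let the first layer have the $2\ell$ preactivations $\pm\sqrt{q_*/\ell}\;x[l]$ for $l\le\ell$. On the cube, none of them vanishes and $\|h_1\|^2=q_*$. Two points of the cube with different prefixes of length $\ell$ inhibit each other. Apply Lemma A.6 with one point $z_i$ for each prefix in $\mathrm{supp}\,F$, and with $t_i=F(z_i[1:\ell])$. Since the cube is finite, one large $M$ works for all inputs. The resulting network computes $F(x[1:\ell])$, is regular, and has $S=2Dd^{1/D}$. ∎

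*Proof of Theorem 4.2.* Let $S_*$ be the last expression in (3). It is finite, as one sees by taking the rows of $W$ to be the $x_i$. By Lemma A.5, every interpolator has $S\ge S_*$. It therefore suffices to construct the regular interpolator in the last claim.

Choose $W$ whose objective value is less than $S_*+\kappa$. The vector $(\|\mathrm{relu}(Wx_i)\|^2)_{i\le n}$ is the sum, over the rows $w$ of $W$, of the vectors $(\mathrm{relu}(w^\top x_i)^2)_{i\le n}$. By Carathéodory's theorem for cones, at most $n$ rescaled rows produce the same vector. Perturb these rows so that none is orthogonal to a training input. By continuity, the objective stays below $S_*+\kappa$.

For each $i$, choose a nonzero $\xi_i\perp x_i$ with $\xi_i^\top x_j\ne0$ for every $x_j$ outside the line $\mathbb Rx_i$. For $\zeta>0$, consider the two rows $\pm\xi_i-\zeta x_i$. Both are negative at $x_i$. At least one of them is positive at every point outside the wedge
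$$C_i=\{x:|\xi_i^\top x|\le\zeta\,x_i^\top x\}.$$
Choose $\zeta$ so small that, for every $i$:

- neither row is orthogonal to a training input;
- $C_i$ contains no $x_j$ with $j\neq i$;
- $\mu(C_i)\le\kappa/(2n)$.

The first two conditions can be met by the choice of $\xi_i$, since any other input on the line $\mathbb Rx_i$ is a negative multiple of $x_i$. The third can be met because $\mu(\xi_i^\top x=0)=0$.

Append these $2n$ rows to $W$, scaled by a positive factor so small that the objective remains below $S_*+\kappa$. Call the result $W_1$. It has at most $3n$ rows, and every point outside $C_i$ inhibits $x_i$.

Apply Lemma A.6 with $z_i=x_i$ and $t_i=y_i$. For large $M$ it gives a regular interpolator with $S<S_*+\kappa$. At each point outside $\bigcup_iC_i$, the output is zero for all large $M$. By dominated convergence, $\mu(f_{\theta_M}\ne0)\le\kappa$ for large $M$. ∎

### A.4 Technical Lemmas

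**Fact 1** (Erdős, 1945). Let $x$ be uniform on the cube, and let $u$ have at least $q\ge1$ nonzero coordinates. Then
$$\mathbb P(u^\top x=0)\le2^{-q}\binom q{\lfloor q/2\rfloor}\le q^{-1/2}.$$
By symmetry, $\mathbb P(u^\top x>0)=\frac12(1-\mathbb P(u^\top x=0))\ge1/4$.

**Fact 2** (Wendel, 1962). Any $M$ independent symmetric random vectors in $\mathbb R^r$ lie in a common open half-space through the origin with probability at most $\Pr(\mathrm{Bin}(M-1,\frac12)\le r-1)$. Equality holds if they are almost surely in general position. The inequality follows from the equality case by a small Gaussian perturbation.

**Fact 3** (Hoffman, 1952). For every matrix $G$ there is a constant $H$ with the following property. If $\{b\ge0:Gb=y\}$ is nonempty, then every $\tilde b\ge0$ is within $\ell_1$-distance $H\|G\tilde b-y\|_\infty$ of this set.

**Fact 4** (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\epsilon_i$ be independent uniform signs. Let $\phi_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi_i(0)=0$. For every bounded $T\subset\mathbb R^n$,
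$$\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_i\phi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|.$$

**Fact 5** (Srebro et al., 2010, Theorem 1, for the squared loss). Let $\mathcal H$ be a class of functions bounded by $B$, and let
$$\mathcal R_n(\mathcal H)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\epsilon_ih(x_i)\Big|.$$
With probability at least $1-\delta$ over an i.i.d. sample of size $n$, every $h\in\mathcal H$ that vanishes on the sample satisfies
$$\mathbb Eh^2\le C\Big(\mathcal R_n(\mathcal H)^2\log^3n+\frac{B^2\log(1/\delta)}n\Big),$$
where $C$ is an absolute constant.

**Lemma A.7.** *For every $k$ and $\eta\in(0,1)$ there is $C(k,\eta)$ with the following property. If $n\ge C(k,\eta)(d+\log(1/\delta))$, then with probability at least $1-\delta/2$, for all $s\in\{\pm1\}^k$ and $u\in\mathbb R^d$:*

- **(C1)** $\big|2^k\,\mathbb P_n(x[1:k]=s)-1\big|\le\eta$;
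- **(C2)** $\big|(\mathbb P_n-\mathbb P)(u^\top x>0)\big|\le\eta$;
- **(C3)** $\big|(\mathbb E_n-\mathbb E)[\mathbf 1[x[1:k]=s]\,\mathrm{relu}(u^\top x)]\big|\le\eta\|u\|$;
- **(C4)** $\big|\mathbb E_n\,\mathrm{relu}(u^\top x)^2-\|u\|^2/2\big|\le\eta\|u\|^2$.

*Proof.* (C1) follows from Hoeffding's inequality. Half-spaces through the origin have VC dimension $d$. By the Vapnik–Chervonenkis inequality, (C2) fails with probability at most $8(en/d)^de^{-n\eta^2/32}$.

For (C3) and (C4), we may assume $\|u\|=1$. By symmetry, $\mathbb E\,\mathrm{relu}(u^\top x)^2=1/2$. If $n\ge Cd$, then $\|\mathbb E_nxx^\top\|_{\rm op}\le2$ with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1). On this event, the Cauchy–Schwarz inequality shows that both left sides are $6$-Lipschitz in $u$ on the unit sphere.

For fixed $u$, the variables being averaged have subexponential norm bounded by an absolute constant. By Bernstein's inequality, each deviation exceeds $\eta/2$ with probability at most $2e^{-c\eta^2n}$. A union bound over $s$ and over an $(\eta/12)$-net of the sphere, which can be taken of size at most $(36/\eta)^d$, completes the proof. ∎
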